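# On the Optimal Distortion of Random Projections for the Fuzzy $K$-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well oblivious linear maps into $\mathbb R^d$ can preserve optimal fuzzy $K$-means costs, for every fixed fuzzifier $m>1$. Up to the distortion, the projected optimum with $K$ means has to lie between the original optima with $K+s$ and with $K$ means, where $0\le s\le K$. First, we show that the optimal cost is certified, up to a constant factor, by random sets of at most $2K$ data points. Second, we use these certificates to find the best possible distortion, up to a constant factor, for every fixed $d$, all large $K$, and all $s$. If $s$ is a fixed fraction of $K$, then the distortion is bounded if and only if $d>2/(m-1)$. For $m=2$ it is then of order $K$ on the line, of order $\log K$ in the plane, and constant in three dimensions. Third, we show that $\mathcal O(\epsilon^{-2}\log\frac{K}{\epsilon(s+1)})$ dimensions suffice for distortion $1+\epsilon$, with a polynomial-time lifting of solutions. This dimension is optimal for small $\epsilon$ once $K/(s+1)$ exceeds a constant times $\epsilon^{-2}$.

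## 1 Introduction

The fuzzy $K$-means objective of [Dunn, 1973] and [Bezdek et al., 1984] is one of the standard models of soft clustering. Approximation algorithms and coresets for it were developed in [Blömer et al., 2015, 2016, 2018]. Some of these algorithms take time exponential in the dimension, and so the data is first mapped to a smaller space by a random projection. We ask how small this space can be.

### 1.1 Fuzzy $K$-Means Problem

A *data set* is a finite set $X\subset\mathbb R^D$ of $N$ points with weights $w_x>0$. Means may coincide, so collections of means are multisets. The fuzzifier $m>1$ is a fixed real number, and all constants may depend on it. We write
$$p:=\frac{2}{m-1}.$$

**Definition 1 (Fuzzy $K$-means).** The cost of means $C=\{\mu_k\}_{k\in[K]}$ on $X$ is
$$\phi_X(C):=\min_{r}\sum_{x\in X}\sum_{k=1}^K w_x\,r_{xk}^m\,\|x-\mu_k\|^2 ,$$
where the memberships satisfy $r_{xk}\ge0$ and $\sum_k r_{xk}=1$ for each $x$. The least cost of $K$ means is denoted by $\operatorname{opt}(X,K)$.

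We define the *potential* and the *radius* of a point by
$$U(x,C):=\sum_{\mu\in C}\|x-\mu\|^{-p}\in[0,\infty],\qquad \rho(x,C):=U(x,C)^{-1/p}.$$
The optimal memberships are $r_{xk}=\|x-\mu_k\|^{-p}/U(x,C)$ [Bezdek et al., 1984]. A point that coincides with some means is shared among these means only. Substituting gives
$$\phi_X(C)=\sum_{x\in X}w_x\,\rho(x,C)^2 .$$

### 1.2 Oblivious Dimension Reduction

For a linear map $\pi$, let $\pi X$ consist of the points $\pi x$ with weights $w_x$. The *Gaussian map* $G:\mathbb R^D\to\mathbb R^d$ has independent $\mathcal N(0,1/d)$ entries.

**Definition 2 (Distortion).** Let $K\ge1$ and $0\le s\le K$ be integers. A random linear map $\pi:\mathbb R^D\to\mathbb R^d$ has *$(K,s)$-distortion* $\alpha$ if every data set $X\subset\mathbb R^D$ satisfies
$$\alpha^{-1}\operatorname{opt}(X,K+s)\le\operatorname{opt}(\pi X,K)\le\operatorname{opt}(X,K)$$
with probability at least $3/4$.

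The factor $1$ on the right only fixes the scale of $\pi$. We call $s$ the number of *spare means*. For $s=0$ we obtain the usual notion of preserving the optimum.

[Blömer et al., 2016, Lemma 10] reduce fuzzy $K$-means to dimension $\mathcal O(\epsilon^{-2}\log N)$ by the technique of [Johnson and Lindenstrauss, 1984]. By projecting a coreset instead of the data, they reach dimension $\mathcal O(\epsilon^{-3}(\log\log N+\log D+\log K))$ (their Theorem 32). We know of no better published bound for this problem.

### 1.3 Relation to the $K$-Means Problem

For $K$-means, the work of [Boutsidis et al., 2010], [Cohen et al., 2015], [Becchetti et al., 2019] and [Makarychev et al., 2019] led to the dimension $\mathcal O(\epsilon^{-2}\log(K/\epsilon))$. The last paper also shows that a Gaussian map needs dimension $\Omega(\epsilon^{-2}\log K)$. [Charikar and Waingarten, 2022] derive such upper bounds from coresets. For facility location and for discrete centers, the bounds of [Narayanan et al., 2021] and [Jiang et al., 2025] depend on the doubling dimension of the data.

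Spare means do not make a fixed dimension sufficient for $K$-means. The $2K$-means cost of $4K$ orthonormal vectors is of order $K$, while the $K$-means cost of their Gaussian image in a fixed dimension is $o(K)$. We show that fuzzy $K$-means behaves differently.

## 2 Our Contribution

Our main result is that, for fixed $d$ and large $K$ and $D$, the best possible $(K,s)$-distortion is
$$\Theta\!\left(\Big(\frac{K}{s+1}\Big)^{2/d}\gamma(K)\right),\qquad
\gamma(K):=\begin{cases}1&\text{if }d>p,\\ (\log 2K)^{m-1}&\text{if }d=p,\\ K^{2/d-(m-1)}&\text{if }d<p.\end{cases}\tag{1}$$
A scaled Gaussian map attains this bound without any assumption on the data. In particular, for $m=2$ and one percent of spare means, a random projection to $\mathbb R^3$ preserves the optimal cost up to a factor that is independent of $K$, $N$ and $D$.

The threshold comes from the fact that, for $v\neq0$, the expectation of $\|Gv\|^{-p}$ is finite exactly when $d>p$. The same fact underlies the proof by [Kaufman, 1968] of the projection theorem of [Marstrand, 1954]. It only controls means that are fixed before $G$ is drawn, however. The optimal means of $GX$ depend on $G$, and a fixed dimension leaves no room for a union bound. We therefore project a certificate for a lower bound on the cost, which is chosen independently of $G$.

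Section 3 presents these certificates, and Section 4 contains the bound (1). In Section 5 we treat distortion $1+\epsilon$ and lift solutions back to $\mathbb R^D$. Section 6 applies the results to the problem with a price per cluster, where no spare means are needed.

Several of our tools adapt known ideas. Lemma 3 uses Vitali's covering argument. Claim 15 and Lemma 21 are modeled on the filtering and rounding methods for $K$-median of [Lin and Vitter, 1992] and [Charikar et al., 2002]. Claim 16 is a weak-type estimate in the spirit of [Stein and Weiss, 1969]. Lemma 19 is a weighted variant of the robust Kirszbraun theorem of [Makarychev et al., 2019], and Theorem 9 builds on their instance of distant pairs. We prove all of these statements in the form in which we use them.

## 3 A Certificate for Fuzzy $K$-Means Costs

If a set has more than $K$ points, then $K$ means cannot serve all of them much better than the points serve each other. We write $P-x$ for $P\setminus\{x\}$.

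**Lemma 3 (Packing).** *Let $P$ be a finite set and $C$ a collection of at most $K$ means. Then at least $|P|-K$ points $x\in P$ satisfy $\rho(x,C)\ge\frac12\rho(x,P-x)$.*

A suitable average of these lower bounds always recovers the optimal cost up to a constant factor.

**Theorem 4 (Certificates).** *Let $X$ be a data set with $\operatorname{opt}(X,L)>0$, and let $c_0:=82\cdot4^{m}$. There is a random set $P\subseteq X$ with $L<|P|\le2L$ such that every function $f:X\to\mathbb R$ satisfies*
$$\sum_{x\in X}w_xf(x)^2\ \ge\ \frac{\operatorname{opt}(X,L)}{c_0}\cdot\mathbb E_P\left[\frac1{|P|-L}\sum_{x\in P}\frac{f(x)^2}{\rho(x,P-x)^2}\right].$$

*Proof.* Both statements are proved in Appendix B. ∎

For $f=\rho(\cdot,C)$ with $|C|=L$, Lemma 3 shows that the expectation is at least $1/4$. Thus $P$ certifies that every solution costs at least $\operatorname{opt}(X,L)/(4c_0)$.

## 4 Projections to a Fixed Dimension

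In this section, constants may depend on both $m$ and $d$.

**Theorem 5 (Upper Bound).** *For each $d\ge1$ there is a constant $c$ with the following property. Let $X$ be a data set, $K\ge1$, $0\le s\le K$, and $\delta\in(0,1)$. Then each of the inequalities*
$$\operatorname{opt}(GX,K)\le\delta^{-1}\operatorname{opt}(X,K),$$
$$\operatorname{opt}(X,K+s)\le c\,\Big(\frac{K}{\delta(s+1)}\Big)^{2/d}\gamma(K)\cdot\operatorname{opt}(GX,K)$$
*holds with probability at least $1-\delta$. Hence $G/\sqrt8$ has $(K,s)$-distortion $\mathcal O\big((K/(s+1))^{2/d}\gamma(K)\big)$.*

*Proof.* See Appendix C. ∎

No other distribution of linear maps is better by more than a constant factor.

**Theorem 6 (Lower Bound).** *For each $d\ge1$ there are constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$ and $0\le s\le K$, and let $D$ be sufficiently large in terms of $K$. If a random linear map $\mathbb R^D\to\mathbb R^d$ has $(K,s)$-distortion $\alpha$, then*
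$$\alpha\ge c\,\Big(\frac K{s+1}\Big)^{2/d}\gamma(K).$$

*Proof.* See Appendix D. ∎

The two theorems give the threshold directly.

**Corollary 7 (Threshold).** *Fix $d\geq1$ and $\eta\in(0,1]$. Random linear maps into $\mathbb R^d$ can achieve a $(K,\lfloor\eta K\rfloor)$-distortion that is bounded independently of $K$ and $D$ if and only if $d>2/(m-1)$.*

With this many spare means, the critical dimension for $m=2$ is three, and for $m>3$ a random line is enough. Without spare means, the optimal distortion is $\Theta(K^{2/d}\gamma(K))$, which is unbounded for every fixed $d$.

## 5 Projections with Distortion $1+\epsilon$

The results of Section 4 concern optimal costs only. In a larger dimension we also recover solutions. As with distortion, the dimension depends on $K$ only through the ratio $K/(s+1)$. Runtimes count arithmetic operations on reals, including fixed powers.

**Theorem 8 (Lifting).** *There are a constant $c$ and a randomized polynomial-time algorithm with the following property. Let $X$ be a data set, $K\ge1$, $0\le s\le K$, $\epsilon,\delta\in(0,1/2]$, and*
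$$d\ge\frac{c}{\epsilon^2}\log\frac{K}{(s+1)\epsilon\delta}.$$
*With probability at least $1-\delta$ over $G$ and the random choices of the algorithm, both of the following hold.*

1. *We have $\operatorname{opt}(GX,K)\le(1+\epsilon)\operatorname{opt}(X,K)$.*
2. *For every $C\subset\mathbb R^d$ with $1\le|C|\le K$, the algorithm, given $X$, $G$ and $C$, returns $\tilde C\subset\mathbb R^D$ with $|\tilde C|\le|C|+s$ and $\phi_X(\tilde C)\le(1+\epsilon)\phi_{GX}(C)$.*

*Proof.* See Appendix E. ∎

Hence an $\alpha$-approximation for $GX$ yields at most $K+s$ means of cost at most $(1+\epsilon)^2\alpha\operatorname{opt}(X,K)$. Unlike the reduction of [Blömer et al., 2016], our algorithm lifts the means and does not keep the memberships.

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,1/8]$ and $0\le s\le K$, and let $D$ be sufficiently large in terms of $K$ and $\epsilon$. If a random linear map $\mathbb R^D\to\mathbb R^d$ has $(K,s)$-distortion $1+\epsilon$, then*
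$$d\ge\frac c{\epsilon^2}\log\frac{c\,\epsilon K}{s+1}.$$

*Proof.* See Appendix D. ∎

So, for $\epsilon\le1/8$ and $K/(s+1)$ at least a large constant times $\epsilon^{-2}$, the optimal dimension is $\Theta(\epsilon^{-2}\log\frac K{s+1})$.

## 6 An Application to Clustering with a Price per Cluster

The number of clusters is often selected by a penalty. For $\lambda>0$, let
$$\psi_\lambda(X):=\min_{K\ge1}\big(\operatorname{opt}(X,K)+\lambda K\big).$$
This value is preserved in constant dimension, without any relaxation of the problem.

**Corollary 10.** *For every data set $X$ and every $\lambda>0$, each of the following holds with probability at least $3/4$.*

1. *If $d>2/(m-1)$, then $\psi_\lambda(GX)=\Theta(\psi_\lambda(X))$, with constants depending only on $m$ and $d$.*
2. *If $\epsilon\in(0,1/2]$ and $d\ge c\,\epsilon^{-2}\log(1/\epsilon)$ for a suitable constant $c$, then $|\psi_\lambda(GX)-\psi_\lambda(X)|\le\epsilon\,\psi_\lambda(X)$.*

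*Proof.* See Appendix F. ∎

## A Preliminaries

We write $B(x,t)$ for the closed ball of radius $t$ around $x$, and $\operatorname{dist}(x,C):=\min_{\mu\in C}\|x-\mu\|$. The radius $\rho(x,C)$ does not increase when means are added or distances shrink.

**Lemma 11.** *Let $C$ be nonempty.*

1. *We have $|C|^{-1/p}\operatorname{dist}(x,C)\le\rho(x,C)\le\operatorname{dist}(x,C)$.*
2. *The function $\rho(\cdot,C)$ is $1$-Lipschitz.*
3. *We have $U(x,C)=p\int_0^\infty|C\cap B(x,t)|\,t^{-p-1}\,dt$.*

*Proof.* Parts 1 and 3 follow from the definition of $U$. For part 2, note that $\rho(x,C)$ is the minimum of $(\sum_kr_k^m\|x-\mu_k\|^2)^{1/2}$ over all probability vectors $r$. Each of these functions is $1$-Lipschitz by Minkowski's inequality, since $\sum_kr_k^m\le1$. ∎

For $x\ne y$, we call $\kappa_{xy}:=\|x-y\|/\|Gx-Gy\|$ the *contraction* of the pair. Almost surely $G$ is injective on $X$, and we always assume this.

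**Lemma 12.** *Let $x\ne y$, $\delta\in(0,1)$, and $\epsilon\in(0,1/2]$.*

1. *For all $t>0$ we have $\Pr[\kappa_{xy}>t]\le(\sqrt e/t)^d$.*
2. *If $d\ge4p$, then $\mathbb E\big[\kappa_{xy}^p\mathbf 1\{\kappa_{xy}>1+\epsilon\}\big]\le\tau:=\sqrt2\,e^{p/2}e^{-\epsilon^2d/8}$.*
3. *The value $\operatorname{opt}(GX,K)$ exceeds $\delta^{-1}\operatorname{opt}(X,K)$ with probability at most $\delta$. It exceeds $(1+\epsilon)\operatorname{opt}(X,K)$ with probability at most $e^{-\epsilon^2d/8}$.*

*Proof.* The variable $\kappa_{xy}^{-2}$ is distributed as $\chi_d^2/d$. The Chernoff bound gives $\Pr[\chi^2_d/d\le u]\le(ue^{1-u})^{d/2}$ for $u\le1$. This implies part 1 and also $\Pr[\kappa_{xy}>1+\epsilon]\le e^{-\epsilon^2d/4}$. For $d\ge4p$, part 1 gives $\mathbb E\kappa_{xy}^{2p}\le e^p\int_0^1u^{-2p/d}du\le2e^p$. Part 2 now follows from the Cauchy–Schwarz inequality.

For part 3, map optimal means by $G$ and keep their memberships. The resulting cost is $\operatorname{opt}(X,K)$ times a convex combination of variables distributed as $\chi^2_d/d$. Markov's inequality gives the first bound. By Jensen's inequality, the moment generating function of the combination is at most that of $\chi_d^2/d$. The Chernoff bound then gives the second. ∎

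## B Proofs of Lemma 3 and Theorem 4

*Proof of Lemma 3.* Call $x\in P$ *covered* if some $t_x>0$ satisfies $|C\cap B(x,t_x)|\ge|P\cap B(x,2t_x)|$. Go through the covered points by decreasing $t_x$, and select a point if its ball $B(x,t_x)$ is disjoint from those selected before. Every covered point lies in $B(y,2t_y)$ for a selected $y$. So the number of covered points is at most
$$\sum_{y\text{ selected}}|P\cap B(y,2t_y)|\le\sum_{y\text{ selected}}|C\cap B(y,t_y)|\le K.$$
If $x$ is not covered, then $|C\cap B(x,t)|\le|(P-x)\cap B(x,2t)|$ for all $t>0$. Lemma 11(3) gives $U(x,C)\le2^pU(x,P-x)$. ∎

The proof of Theorem 4 needs three claims. We put $h:=2^{1/p}$.

**Claim 13.** *Let $Y$ be a finite nonempty set and $f:Y\to(0,\infty)$. There is $P\subseteq Y$ with $\rho(y,P)\le f(y)$ for all $y\in Y$, and $\rho(y,P-y)\ge f(y)$ for all $y\in P$.*

*Proof.* Choose $P$ to maximize
$$\sum_{y\in P}f(y)^{-p}-\sum_{\{y,z\}\subseteq P,\ y\neq z}\|y-z\|^{-p}.$$
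Adding a point $y\notin P$ does not increase this value, so $U(y,P)\ge f(y)^{-p}$. Removing a point $y\in P$ does not increase it either, so $U(y,P-y)\le f(y)^{-p}$. Finally, $\rho(y,P)=0$ for $y\in P$. ∎

**Claim 14.** *Every finite set $P$ with $|P|\ge2$ has a partition $P=P_1\cup P_2$ with the following property. If $x$ is any point and $y$ is a point of $P$ nearest to $x$, then $\rho(x,P_i)\le3h\,\rho(x,P-y)$ for $i=1,2$.*

*Proof.* Repeatedly match the two closest unmatched points of $P$. Put one point of each pair into each part, and place a leftover point arbitrarily.

A ball $B(x,t)$ contains at most one point of $P$ that has no partner within distance $2t$. Indeed, suppose there were two. When the first of them was matched, the two formed a closer available pair, a contradiction. Hence at least $(|P\cap B(x,t)|-1)/2$ pairs lie in $B(x,3t)$. This shows
$$|P_i\cap B(x,3t)|\ge\tfrac12|(P-y)\cap B(x,t)|.$$
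By Lemma 11(3), we obtain $U(x,P_i)\ge\frac12\,3^{-p}\,U(x,P-y)$. ∎

**Claim 15.** *Let $f:X\to(0,\infty)$ satisfy $82h^4\sum_xw_xf(x)^2<\operatorname{opt}(X,L)$. Then there is $P\subseteq X$ with $L<|P|\le2L$ and*
$$\sum_{x\in P}\frac{f(x)^2}{\rho(x,P-x)^2}\le2(|P|-L).$$

*Proof.* The function $R(x):=\min_{y\in X}(f(y)+\|x-y\|)$ is $1$-Lipschitz and satisfies $R\le f$. Let $Y:=\{y\in X: R(y)=f(y)\}$. If $y$ attains the minimum for $x$, then $R(y)\ge R(x)-\|x-y\|=f(y)$, and so $y\in Y$. Apply Claim 13 to $Y$ and $f$. By Lemma 11(2), the resulting set $P$ satisfies
$$\rho(x,P)\le R(x)\qquad\text{for all }x\in X.\tag{2}$$
Thus $\phi_X(P)<\operatorname{opt}(X,L)$, and $j:=|P|-L\ge1$.

For $y\in P$, let $q_y:=f(y)^2/\rho(y,P-y)^2\in(0,1]$. If $|P|\ge2L$, then any $2L$ points of $P$ prove the claim, because deleting points does not increase the $q_y$. So let $|P|<2L$, and assume that $\sum_{y\in P}q_y>2j$. We derive a contradiction.

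Take the partition from Claim 14, numbered such that $q:=\sum_{y\in P_1}q_y>j$. The numbers $jq_y/q$ for $y\in P_1$ lie in $[0,1]$ and sum to $j$. They are therefore the marginals of a random $j$-element subset $Q\subseteq P_1$. In particular, $\Pr[y\in Q]\le q_y$. The set $C:=P\setminus Q$ has $L$ elements and contains $P_2$.

Fix $x\in X$ and a nearest point $y\in P$. By (2), one of $U(x,P-y)$ and $\|x-y\|^{-p}$ is at least $\frac12R(x)^{-p}$.

In the first case, Claim 14 gives $\rho(x,C)\le3h^2R(x)$.

In the second case, $\|x-y\|\le hR(x)$ and hence $f(y)=R(y)\le(1+h)R(x)$. If $y\notin Q$, then $\rho(x,C)\le hR(x)$. If $y\in Q$, then Claim 14 and Lemma 11(2) give
$$\rho(x,C)\le3h\Big(\|x-y\|+\frac{f(y)}{\sqrt{q_y}}\Big)\le\frac{9h^2R(x)}{\sqrt{q_y}}.$$

In both cases $\mathbb E\,\rho(x,C)^2\le82h^4R(x)^2$. Summing over $x$ gives $\mathbb E\,\phi_X(C)<\operatorname{opt}(X,L)$, which is impossible. ∎

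*Proof of Theorem 4.* Let $\Phi:=\operatorname{opt}(X,L)$, and note that $c_0=4\cdot82h^4$. Consider the matrix with a row for each $P\subseteq X$ with $L<|P|\le2L$, a column for each $x\in X$, and entries
$$M(P,x):=\frac{\Phi}{w_x\,(|P|-L)\,\rho(x,P-x)^2}\quad\text{if }x\in P,\qquad M(P,x):=0\quad\text{otherwise}.$$
Let $\nu$ be a probability vector on $X$ with positive entries. Claim 15 applies to $f(x)^2:=2\Phi\nu_x/(c_0w_x)$. It yields a row $P$ with $\sum_x\nu_xM(P,x)\le c_0$. By continuity, such a row exists for every probability vector $\nu$.

By the minimax theorem, there is a random row $P$ with $\mathbb E_PM(P,x)\le c_0$ for all $x$. For an arbitrary function $f$, multiply this inequality by $w_xf(x)^2$ and sum over $x$. ∎

## C Proof of Theorem 5

We first bound the contraction of a single radius in the certificate.

**Claim 16.** *There is a constant $c_1$, depending on $m$ and $d$, with the following property. For every set $Q$ with $1\le|Q|\le4K$, every $x\notin Q$, and every $\Lambda>0$,*
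$$\Pr\big[\rho(x,Q)>\Lambda\,\rho(Gx,GQ)\big]\le\big(c_1\gamma(K)/\Lambda^2\big)^{d/2}.$$

*Proof.* Let $\omega$ be this probability, and assume $\omega>0$. With $r_y:=\|x-y\|^{-p}/U(x,Q)$ we have $\sum_{y\in Q}r_y=1$, and the event reads
$$\sum_{y\in Q}r_y\kappa_{xy}^p>\Lambda^p .$$
Remove from it all outcomes in which some $\kappa_{xy}$ exceeds $\sqrt e\,(\omega/8K)^{-1/d}$. By Lemma 12(1), the remaining event $\mathcal E$ has probability between $\omega/2$ and $\omega$. By the same lemma, the decreasing rearrangement of $\kappa_{xy}$ is at most $\sqrt e\,u^{-1/d}$ at $u\in(0,1)$. Hence
$$\frac\omega2\Lambda^p\le\sum_{y\in Q}r_y\,\mathbb E[\mathbf 1_{\mathcal E}\kappa_{xy}^p]\le e^{p/2}\int_0^\omega\max\Big\{u,\frac\omega{8K}\Big\}^{-p/d}du=e^{p/2}\,\omega^{1-p/d}\,I,$$
where $I:=\int_0^1\max\{u,1/(8K)\}^{-p/d}du$.

This integral is $\mathcal O(1)$ for $d>p$, is $\mathcal O(\log2K)$ for $d=p$, and is $\mathcal O(K^{p/d-1})$ for $d<p$. In each case $I^{2/p}=\mathcal O(\gamma(K))$. Solving for $\omega$ gives $\omega\le(e(2I)^{2/p}/\Lambda^2)^{d/2}$. ∎

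*Proof of Theorem 5.* The first inequality is Lemma 12(3). For the second, let $L:=K+s$ and assume $\operatorname{opt}(X,L)>0$. Let $P$ be the random set from Theorem 4, independent of $G$. Then $|P|\le4K$. Put
$$\Lambda^2:=c_1\gamma(K)\Big(\frac{8K}{\delta(s+1)}\Big)^{2/d}.$$
Let $b$ be the number of points $x\in P$ with $\rho(x,P-x)>\Lambda\,\rho(Gx,G(P-x))$. Claim 16 gives $\mathbb E_G\mathbb E_P\,b\le\delta(s+1)/2$. So, with probability at least $1-\delta$, the map $G$ satisfies $\mathbb E_P\,b\le(s+1)/2$. Fix such a $G$.

Let $C\subset\mathbb R^d$ be any $K$ means, and let $f(x):=\rho(Gx,C)$. Fix an outcome of $P$ and let $j:=|P|-L\ge1$. We apply Lemma 3 to $GP$ in $\mathbb R^d$. It yields at least $j+s$ points $x\in P$ with $f(x)\ge\frac12\rho(Gx,G(P-x))$. All but at most $b$ of them satisfy $f(x)\ge\rho(x,P-x)/(2\Lambda)$. Therefore
$$\frac1j\sum_{x\in P}\frac{f(x)^2}{\rho(x,P-x)^2}\ge\frac{\max\{j+s-b,0\}}{4\Lambda^2(j+s)}\ge\frac1{4\Lambda^2}\Big(1-\frac b{s+1}\Big).$$
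Taking the expectation over $P$ and using Theorem 4, we get
$$\phi_{GX}(C)=\sum_{x\in X}w_xf(x)^2\ge\frac{\operatorname{opt}(X,K+s)}{8c_0\Lambda^2}.$$
The statement on $G/\sqrt8$ is the case $\delta=1/8$. ∎

## D Proofs of Theorems 6 and 9

### D.1 Preliminaries

**Observation 17.** *Let $Y_1,\dots,Y_T$ be nonempty data sets, $v\ne0$, and $L\ge T$. For $X_\Delta:=\bigcup_i(Y_i+i\Delta v)$ we have*
$$\liminf_{\Delta\to\infty}\operatorname{opt}(X_\Delta,L)\ge\min\Big\{\sum_i\operatorname{opt}(Y_i,k_i):\ k_i\ge1,\ \sum_ik_i=L\Big\}.$$

*Proof.* The optimal costs stay bounded as $\Delta\to\infty$. By Lemma 11(1), each point then has an optimal mean within bounded distance. Assign each mean to its nearest group. The means of a point's own group contribute $\Omega(1)$ to its potential, and all others contribute $\mathcal O(\Delta^{-p})$. Ignoring the latter changes its cost by a factor $1+o(1)$. ∎

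**Claim 18.** *If a random linear map $\pi$ on $\mathbb R^D$ has finite $(K,s)$-distortion, then $\Pr[\|\pi\|_F^2\le D]\ge3/4$.*

*Proof.* Fix $v\neq0$ such that $\Pr[\pi\ne0,\ \pi v=0]=0$. By Fubini's theorem, almost every $v$ has this property. Form $X_\Delta$ from the group $\{\pm e_1,\dots,\pm e_D\}$ and $K-1$ groups $\{0\}$, all with unit weights. Then $\operatorname{opt}(X_\Delta,K)\le2D$.

For each integer $\Delta$, we thus have $\operatorname{opt}(\pi X_\Delta,K)\le2D$ with probability at least $3/4$. So, with probability at least $3/4$, this holds for infinitely many $\Delta$. On the other hand, if $\pi v\ne0$, then Observation 17 gives $\liminf_\Delta\operatorname{opt}(\pi X_\Delta,K)\ge2\|\pi\|_F^2$. ∎

Both lower bounds use random data sets built from independent vectors $g_1,g_2,\dots\sim\mathcal N(0,I_D/D)$. For a fixed $\pi$ with $\|\pi\|_F^2\le D$, the vectors $\pi g_i$ are distributed as $\Sigma^{1/2}\xi_i$. Here the $\xi_i$ are independent standard Gaussians in $\mathbb R^d$, and $\operatorname{tr}\Sigma\le1$.

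It suffices to show that the left inequality of Definition 2 fails with probability greater than $1/4$ over the pair $(X,\pi)$. By averaging, it then does so for some fixed $X$.

### D.2 Proof of Theorem 6

Let
$$j:=2(s+1),\qquad K_1:=\lfloor K/2\rfloor,\qquad K_2:=K-K_1+j,\qquad\theta:=c_2(j/K)^{1/d},$$
where $c_2$ is a large constant depending on $d$. The data set $X$ consists of $K_1$ *heavy* points $\theta g_i$ with weight $\theta^{-2}$, and $K_2$ further *light* points $g_i$ with weight $1$. It has $K+j\le5K$ points.

**The original cost.** For large $D$, with probability at least $0.99$ the matrix with columns $g_i$ has smallest singular value at least $1/2$. Then each light point has distance at least $1/2$ from all other points, and each heavy point has distance at least $\theta/2$. So $w_x\rho(x,X-x)^2\ge(5K)^{-(m-1)}/4$ for every $x$. Lemma 3 with $P=X$ gives
$$\operatorname{opt}(X,K+s)\ge\frac{j-s}{16}(5K)^{-(m-1)}\ge\frac j{32}(5K)^{-(m-1)}.\tag{3}$$

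**The projected cost.** Fix $\pi$ with $\|\pi\|_F^2\le D$. The map $\Sigma^{1/2}$ does not increase distances, and hence does not increase optimal costs. For an upper bound on the projected cost we may therefore assume $\pi g_i=\xi_i$.

Call a light point *central* if its image has norm at most $\theta$. We have $j/K_2\le\min\{0.9,\,2j/K\}$. For large $c_2$, each light point is thus central with probability at least $\min\{100j/K_2,\ 0.999\}$. It follows that, with probability at least $0.98$, there are at least $1.05j$ central points. If the first term attains the minimum, this follows from the Chernoff bound. Otherwise, apply Markov's inequality to the number of light points that are not central.

Condition on the light points. Consider a central point, and write its image as $\theta y$ with $\|y\|\le1$. There is $c_3>0$, depending only on $d$, such that $\Pr[\|\xi_i-y\|\le t]\ge c_3t^d$ for all $t\le1$ and all heavy indices $i$. Let $M:=\lfloor c_3K_1/64\rfloor$. For $K\ge K_0$ we have $M\geq1$ and $M=\Theta(K)$.

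For $l\in[M]$, the ball $B(y,(l/M)^{1/d})$ contains at least $64l$ of these $\xi_i$ in expectation. It contains fewer than $l$ of them with probability at most $e^{-8l}$. Hence, with probability at least $0.999$, none of these $M$ events occurs. In that case we call the central point *cheap*. The potential that the heavy images create at a cheap point is at least
$$\theta^{-p}\sum_{l=1}^M(M/l)^{p/d}=\Omega\big(\theta^{-p}K\gamma(K)^{p/2}\big).$$

By Markov's inequality, the probability that more than a $1/21$ fraction of the central points fail to be cheap is at most $0.021$. So, with probability at least $0.95$, there are $j$ cheap points. Placing one mean on each of the other $K$ images gives
$$\operatorname{opt}(\pi X,K)=\mathcal O\big(j\,\theta^2K^{-(m-1)}/\gamma(K)\big).\tag{4}$$

By Claim 18, the bounds (3) and (4) hold together with probability at least $0.75\cdot0.95-0.01>1/4$. Hence $\alpha=\Omega(\gamma(K)/\theta^2)$, as claimed. ∎

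### D.3 Proof of Theorem 9

Choose an integer $j$ with $(s+1)/\epsilon\le j\le2(s+1)/\epsilon$ such that $K+j$ is even. If $j>K$, then the claimed bound is trivial for $c\le1/2$. So let $j\le K$ and $T:=(K+j)/2$. Let $X$ consist of the $T$ pairs $\{\pm g_i\}+i\Delta e_1$, with unit weights.

For large $D$, with probability at least $0.99$ all $\|g_i\|^2$ are at least $1-\epsilon$. If $K+s$ means are distributed such that every pair receives one or more, then at least $j-s\ge(1-\epsilon)j$ pairs receive exactly one. By Observation 17, we can choose $\Delta$, depending on the $g_i$, such that
$$\operatorname{opt}(X,K+s)\ge2j(1-2\epsilon).$$

Fix $\pi$ with $\|\pi\|_F^2\le D$. Then $\|\pi g_i\|^2$ is distributed as $Q(\xi):=\xi^\top\Sigma\xi$ for a standard Gaussian $\xi$, and $\mathbb EQ\le1$. We first show that $\Pr[Q\le1]\ge1/60$. This is clear for $\Sigma=0$. Otherwise, let $Z:=Q-\mathbb EQ$. Expanding in an eigenbasis of $\Sigma$ gives $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By the inequalities of Cauchy–Schwarz and Hölder,
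$$\Pr[Z\le0]\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{60}.$$

Let $t:=4\epsilon\le1/2$. Under $\mathcal N(0,(1-t)I_d)$, the event $Q\le1-t$ thus has probability at least $1/60$. The density of this distribution with respect to $\mathcal N(0,I_d)$ has second moment $(1-t^2)^{-d/2}\le e^{t^2d}$. The Cauchy–Schwarz inequality gives
$$q:=\Pr\big[\|\pi g_i\|^2\le1-4\epsilon\big]\ge e^{-16\epsilon^2d}/3600 .$$

Suppose that $Te^{-16\epsilon^2d}\ge360000\,j$. Then $Tq\ge100j$. So, with probability at least $0.99$, there are $j$ pairs with $\|\pi g_i\|^2\le1-4\epsilon$. Give one mean to each of them and two means to every other pair. This yields
$$(1+\epsilon)\operatorname{opt}(\pi X,K)\le2j(1+\epsilon)(1-4\epsilon)<2j(1-2\epsilon).$$
By Claim 18, Definition 2 is then violated with probability greater than $1/4$. Hence $e^{16\epsilon^2d}>K/(720000\,j)$, and the theorem follows. ∎

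## E Proof of Theorem 8

We lift the means one at a time, such that most points keep their radius. The remaining points are served by means that are prepared before $G$ is drawn. Throughout, $\epsilon,\delta\in(0,1/2]$ and $d\ge4p$. We put
$$L:=K+s,\qquad\Phi:=\operatorname{opt}(X,L),\qquad s_0:=\lfloor s/3\rfloor.$$
Note that $s_0+1\ge(s+1)/3$. We write $(a)_+:=\max\{a,0\}$.

### E.1 Lifting a Single Mean

**Lemma 19.** *Let $\pi:X\to\mathbb R^d$ be injective and $\beta$ a finite measure on $X$. Call an ordered pair $(x,y)$ bad if $\|x-y\|>\|\pi x-\pi y\|$. Suppose that $\sum_{(x,y)\text{ bad}}\beta_x\beta_y\le g^2$ for some $g>0$. Then for every $\mu\in\mathbb R^d$ one can find, by convex programming, a point $z\in\mathbb R^D$ with*
$$\beta\{x:\|x-z\|>(1+\epsilon)\|\pi x-\mu\|\}\le12g/\epsilon .$$

*Proof.* Let $Y$ be the set of points whose bad partners have total measure at most $g$. Then $\beta(X\setminus Y)\le g$. If $\beta(Y)\le3g$, any $z$ will do. Otherwise, let $t_0$ be the least radius such that $J:=\{x\in Y:\|\pi x-\mu\|\le t_0\}$ has measure at least $3g$. If $t_0=0$, then $J$ is a single point, and we take this point as $z$. Only its bad partners can violate the required bound.

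Now let $t_0>0$. Choose a measure $\beta'\le\beta$ of total mass $3g$ on $J$. Put $t_x:=\max\{t_0,\|\pi x-\mu\|\}$ and $v_x(z):=\|x-z\|^2/t_x^2$. We claim that the convex function
$$F(z):=\sum_{x\in Y}\Big(\beta_x\,(v_x(z)-1)_++\beta'_x\,v_x(z)\Big)$$
has minimum at most $14g$.

Let $z$ be a minimizer. Since $0$ is a subgradient at $z$, there are $\theta_x\in[0,1]$ with $\theta_x(v_x-1)=(v_x-1)_+$ such that $z$ is the mean of $Y$ under the weights $b_x:=(\theta_x\beta_x+\beta'_x)/t_x^2$. Their sum $b$ is at least $3g/t_0^2$. Expressing variances by pairwise distances gives
$$\sum_{x\in Y}b_x\|x-z\|^2=\frac1{2b}\sum_{x,y\in Y}b_xb_y\|x-y\|^2\le\sum_{x\in Y}b_x\|\pi x-\mu\|^2+\frac1{2b}\sum_{\substack{x,y\in Y\\ (x,y)\text{ bad}}}b_xb_y\|x-y\|^2.\tag{5}$$
The first term on the right is at most $\sum_x\theta_x\beta_x+3g$.

For any $x,y\in Y$, some point of $J$ is a bad partner of neither, because $\beta(J)>2g$. The triangle inequality through this point gives $\|x-y\|\le t_x+t_y+2t_0\le4\max\{t_x,t_y\}$. Hence $b_xb_y\|x-y\|^2\le64\beta_x\beta_y/t_0^2$, and the last term of (5) is at most $11g$. The left side of (5) equals $F(z)+\sum_x\theta_x\beta_x$. This proves the claim.

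Compute any $z$ with $F(z)\le16g$. The points of $Y$ with $v_x(z)>(1+\epsilon)^2$ have measure at most $8g/\epsilon$. Those with $t_x\ne\|\pi x-\mu\|$ have measure at most $3g$. Together with $X\setminus Y$, this gives measure at most $12g/\epsilon$. ∎

### E.2 Lifting All Means

**Lemma 20.** *Let $\nu$ be a probability measure on $X$. Let $S$ consist of $s_0$ independent samples from $\nu$, drawn independently of $G$. With probability at least $1-\delta$, the following holds. For every $C\subset\mathbb R^d$ with $1\le|C|\le K$, one can compute $C'\subset\mathbb R^D$ with $|C'|=|C|$ and*
$$\nu\{x:\rho(x,C'\cup S)>(1+\epsilon)^3\rho(Gx,C)\}\le\zeta,\qquad\text{where }\ \zeta=\mathcal O\left(\frac1{\epsilon^2}\sqrt{\frac{K\tau}{\delta(s+1)}}\right).$$

*Proof.* We use Lemma 19 with $\pi:=(1+\epsilon)G$. A pair is then bad if $\kappa_{xy}>1+\epsilon$. For $x\ne y$, define
$$a_{xy}:=\min\Big\{1,\frac{\|Gx-Gy\|^{-p}}{U(y,S)}\Big\},\qquad W:=\sum_{(x,y)\text{ bad}}\nu_x\nu_y\,a_{xy}.$$
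For a bad pair we have
$$a_{xy}\le2\kappa_{xy}^p\cdot\frac{\|x-y\|^{-p}}{\|x-y\|^{-p}+U(y,S)}.$$
Fix $y$ and regard $x\sim\nu$ as one more sample. If none of the $s_0+1$ samples equals $y$, then the fraction is the share of $x$ in the potential that they create at $y$. Otherwise, the pair contributes nothing to $W$. By symmetry, the expected share is at most $1/(s_0+1)$. The shares do not depend on $G$, so Lemma 12(2) gives $\mathbb EW\le2\tau/(s_0+1)$. With probability at least $1-\delta$, we therefore have
$$W\le W_0:=\frac{2\tau}{\delta(s_0+1)}.$$
This event does not depend on $C$, and we assume that it occurs.

Let $C=\{\mu_k\}_k$, and let $r_{xk}$ be optimal memberships of $Gx$. Call $x$ *active* if $U(Gx,C)>U(x,S)$. All other points satisfy $\rho(x,S)\le\rho(Gx,C)$ already. Let $\beta^k_x:=\nu_xr_{xk}$ for active $x$, and $\beta^k_x:=0$ otherwise.

Let $x\ne y$ be active. For each $k$, one of $Gx$ and $Gy$ has distance at least $\frac12\|Gx-Gy\|$ from $\mu_k$. So $r_{yk}\le2^pa_{xy}$ or $r_{xk}\le2^pa_{yx}$. Since memberships sum to one,
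$$\sum_kr_{xk}r_{yk}\le2^p(a_{xy}+a_{yx}).$$
Define $g_k>0$ by $g_k^2:=W_0/K+\sum_{(x,y)\text{ bad}}\beta_x^k\beta_y^k$. Then $\sum_kg_k^2\le(2^{p+1}+1)W_0$, and hence $\sum_kg_k=\mathcal O(\sqrt{KW_0})$.

Apply Lemma 19 to $\beta^k$, $g_k$ and the point $(1+\epsilon)\mu_k$. Call the result $z_k$, and let $C':=\{z_k\}_k$. For active $x$, let $\ell_x$ be the sum of $r_{xk}$ over all $k$ with $\|x-z_k\|>(1+\epsilon)^2\|Gx-\mu_k\|$. Then
$$\sum_{x\text{ active}}\nu_x\ell_x\le\frac{12}\epsilon\sum_kg_k=\mathcal O\big(\sqrt{KW_0}/\epsilon\big).$$
If $\ell_x\le1-(1+\epsilon)^{-p}$, then
$$U(x,C')\ge(1+\epsilon)^{-2p}(1-\ell_x)\,U(Gx,C)\ge(1+\epsilon)^{-3p}\,U(Gx,C).$$
This remains true for $U(Gx,C)=\infty$, since then $z_k=x$ for some $k$. As $1-(1+\epsilon)^{-p}=\Omega(\epsilon)$, Markov's inequality completes the proof. ∎

### E.3 Preparing for Exceptional Points

**Lemma 21.** *There is a randomized polynomial-time algorithm that computes a nonempty set $A\subseteq X$ with $|A|\le4L$ and a collection $S'$ of at most $s_0$ points of $X$ such that $\sigma(x):=\min\{\operatorname{dist}(x,A),\rho(x,S')\}$ satisfies*
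$$\mathbb E\sum_{x\in X}w_x\sigma(x)^2\le\Gamma\,\Phi,\qquad\text{where }\ \Gamma=\mathcal O\big((K/(s+1))^{m-1}\big).$$

*Proof.* If $|X|\le L$, take $A:=X$. Otherwise, consider measures $u$ on $X$ of total mass $L$. Define
$$H_x(t):=\sum_{z\in X}u_z\min\Big\{1,\frac{t^p}{\|x-z\|^p}\Big\},\qquad F(u):=\sum_{x\in X}w_x\int_0^\infty2t\,(1-H_x(t))_+\,dt .$$
The function $F$ is convex. Move each of $L$ optimal means to its nearest data point, which at most doubles its distance to every data point. If $u$ counts the resulting means $C$, then $H_x(t)\ge1$ for $t>\rho(x,C)$. So $\min F\le4\Phi$. By convex programming, we find $u$ with $F(u)\le8\Phi$. The required precision has polynomial length, since Lemma 3 gives $\Phi\ge\frac14\min_xw_x\rho(x,X-x)^2$.

Let $T_x:=\inf\{t>0:H_x(t)\ge1/2\}$. Then $\sum_xw_xT_x^2\le16\Phi$. Let $R_x$ be the least radius with $u(B(x,R_x))\ge1/4$. Greedily select disjoint balls $B(x,R_x)$ in the order of increasing radius, and let $A$ be the set of their centers. Then $|A|\le4L$ and $\operatorname{dist}(x,A)\le2R_x$ for all $x$. Let $S'$ consist of $s_0$ independent samples from $u/L$.

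If $R_x=0$, then $\sigma(x)=0$. So fix $x$ with $R_x>0$. The open ball of radius $R_x$ around $x$ has mass less than $1/4$. Hence $T_x>0$, and the points outside this ball contribute at least $1/4$ to $H_x(T_x)$. It follows that $H_x(t)\ge\frac14(t/T_x)^p$ for $t\le R_x$.

If $\rho(x,S')>t$, then the variables $\min\{1,t^p/\|x-z\|^p\}$ for $z\in S'$ have sum less than $1$. They are independent, lie in $[0,1]$, and have mean $H_x(t)/L\le1$. Using $e^{-v}\le1-v/2$ on $[0,1]$, we get for $t\le R_x$ that
$$\Pr[\rho(x,S')>t]\le e\cdot\exp\Big(-\frac{s_0H_x(t)}{2L}\Big)\le e^{3/2}\exp\Big(-\frac{s_0+1}{8L}\Big(\frac t{T_x}\Big)^p\Big).$$
Therefore
$$\mathbb E\,\sigma(x)^2\le4\int_0^{R_x}2t\Pr[\rho(x,S')>t]\,dt=\mathcal O\Big(\Big(\frac L{s_0+1}\Big)^{2/p}T_x^2\Big).$$
Summing over $x$ with weights $w_x$ proves the lemma. ∎

### E.4 Analysis

**Algorithm 22 (Lifting).** The input consists of $X$, $G$, $C$, and the parameters $K,s,\epsilon,\delta$.

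1. Compute $A$, $S'$ and $\sigma$ by Lemma 21. Let $V:=\sum_xw_x\sigma(x)^2$.
2. Let $\nu$ be the average of the uniform distribution on $A$ and the distribution $w_x\sigma(x)^2/V$. If $V=0$, use only the former. Draw $s_0$ samples $S$ from $\nu$.
3. Compute $C'$ by Lemma 20. Let $E:=\{x\in X:\rho(x,C'\cup S)>(1+\epsilon)^3\rho(Gx,C)\}$.
4. Return $\tilde C:=C'\cup S\cup S'\cup(E\cap A)$.

*Proof of Theorem 8.* The first statement is Lemma 12(3). For the second, note that Steps 1 and 2 use neither $G$ nor $C$. The algorithm solves at most $K+1$ convex programs, each to a precision of polynomial length.

Let $a(x)$ be a point of $A$ nearest to $x$. Let $\chi_x:=\|G(x-a(x))\|/\|x-a(x)\|$, with $\chi_x:=0$ for $x\in A$. Then $\mathbb E\chi_x^4\le3$. By Markov's inequality and Lemmas 20 and 21, with probability at least $1-3\delta$ we have
$$V\le\Gamma\Phi/\delta,\qquad\sum_{x\in X}w_x\sigma(x)^2(1+4\chi_x)^4=\mathcal O(V/\delta),\qquad\nu(E)\le\zeta\ \text{ for all }C.\tag{6}$$
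Recall that $\tau=\mathcal O(e^{-\epsilon^2d/8})$. Let $c'>0$ be a small constant. If the constant $c$ in the theorem is large enough, then
$$\zeta<\frac{s+1}{48K}\qquad\text{and}\qquad\zeta\le\frac{c'\epsilon^4\delta^3}{\Gamma^2}.$$
The first bound gives $|E\cap A|\le2\zeta|A|\le16\zeta K<s_0+1$. Hence $|\tilde C|\le|C|+3s_0\le|C|+s$.

Put $\Lambda:=(1+\epsilon)^3\le4$. Every point outside $E$ and every point of $A$ satisfies $\rho(x,\tilde C)\le\Lambda\rho(Gx,C)$. We claim that every $x\in E$ satisfies
$$\rho(x,\tilde C)\le\Lambda\rho(Gx,C)+(1+4\chi_x)\,\sigma(x).\tag{7}$$
This is clear if $\sigma(x)=\rho(x,S')$. Otherwise $\sigma(x)=\|x-a(x)\|$, and two applications of Lemma 11(2) give
$$\rho(x,\tilde C)\le\sigma(x)+\Lambda\rho(Ga(x),C)\le\sigma(x)+\Lambda\big(\rho(Gx,C)+\chi_x\sigma(x)\big).$$

By the choice of $\nu$, we have $\sum_{x\in E}w_x\sigma(x)^2\le2\zeta V$. For small $c'$, the Cauchy–Schwarz inequality and (6) give
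$$\sum_{x\in E}w_x\sigma(x)^2(1+4\chi_x)^2=\mathcal O\big(V\sqrt{\zeta/\delta}\big)\le\epsilon^2\Phi .$$
With (7) and Minkowski's inequality, we conclude that
$$\sqrt{\phi_X(\tilde C)}\le\Lambda\sqrt{\phi_{GX}(C)}+\epsilon\sqrt\Phi .$$
Since $|\tilde C|\le L$, we have $\Phi\le\phi_X(\tilde C)$. Thus $\phi_X(\tilde C)\le(1+\epsilon)^6(1-\epsilon)^{-2}\phi_{GX}(C)$. Rescaling $\epsilon$ and $\delta$ by constant factors finishes the proof. ∎

## F Proof of Corollary 10

Write $\psi:=\psi_\lambda(X)$ and $\psi':=\psi_\lambda(GX)$. Let $C\subset\mathbb R^d$ attain $\psi'$. We use $\delta=1/8$ throughout.

For part 1, apply Lemma 12(3) to the number of means that attains $\psi$. This gives $\psi'\le8\psi$. Let $K:=\lfloor\psi/(4\lambda)\rfloor$. If $|C|>K$, then $\psi'\ge\psi/4$. Otherwise $K\ge1$, and Theorem 5 with $s=K$ gives
$$\psi'\ge\operatorname{opt}(GX,K)=\Omega(\operatorname{opt}(X,2K)).$$
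It remains to note that $\operatorname{opt}(X,2K)\ge\psi-2\lambda K\ge\psi/2$.

For part 2, Lemma 12(3) gives $\psi'\le(1+\epsilon)\psi$. Hence $|C|\le K:=\lfloor2\psi/\lambda\rfloor$. Let $s:=\lfloor\epsilon K\rfloor$, so that $K/(s+1)\le1/\epsilon$. Theorem 8 applies and yields
$$\psi\le(1+\epsilon)\phi_{GX}(C)+\lambda(|C|+s)\le(1+\epsilon)\psi'+2\epsilon\psi .$$
The claim follows after rescaling $\epsilon$. ∎

## References

[Becchetti et al., 2019] Becchetti, L., Bury, M., Cohen-Addad, V., Grandoni, F., and Schwiegelshohn, C. (2019). Oblivious dimension reduction for $k$-means: beyond subspaces and the Johnson–Lindenstrauss lemma. In *Proceedings of STOC 2019*.

[Bezdek et al., 1984] Bezdek, J., Ehrlich, R., and Full, W. (1984). FCM: The fuzzy $c$-means clustering algorithm. *Computers & Geosciences*, 10(2):191–203.

[Blömer et al., 2015] Blömer, J., Brauer, S., and Bujna, K. (2015). Complexity and approximation of the fuzzy $K$-means problem. arXiv:1512.05947.

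[Blömer et al., 2016] Blömer, J., Brauer, S., and Bujna, K. (2016). On coreset constructions for the fuzzy $K$-means problem. arXiv:1612.07516, version of December 2016.

[Blömer et al., 2018] Blömer, J., Brauer, S., and Bujna, K. (2018). Coresets for fuzzy $K$-means with applications. In *Proceedings of ISAAC 2018*, article 46.

[Boutsidis et al., 2010] Boutsidis, C., Zouzias, A., and Drineas, P. (2010). Random projections for $k$-means clustering. arXiv:1011.4632.

[Charikar et al., 2002] Charikar, M., Guha, S., Tardos, É., and Shmoys, D. (2002). A constant-factor approximation algorithm for the $k$-median problem. *Journal of Computer and System Sciences*, 65(1):129–149.

[Charikar and Waingarten, 2022] Charikar, M. and Waingarten, E. (2022). The Johnson–Lindenstrauss lemma for clustering and subspace approximation: from coresets to dimension reduction. arXiv:2205.00371.

[Cohen et al., 2015] Cohen, M., Elder, S., Musco, C., Musco, C., and Persu, M. (2015). Dimensionality reduction for $k$-means clustering and low rank approximation. In *Proceedings of STOC 2015*.

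[Dunn, 1973] Dunn, J. C. (1973). A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. *Journal of Cybernetics*, 3(3):32–57.

[Jiang et al., 2025] Jiang, S., Krauthgamer, R., Sapir, S., Silwal, S., and Yue, D. (2025). Dimension reduction for clustering: the curious case of discrete centers. arXiv:2509.07444.

[Johnson and Lindenstrauss, 1984] Johnson, W. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206.

[Kaufman, 1968] Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, 15:153–155.

[Lin and Vitter, 1992] Lin, J.-H. and Vitter, J. (1992). Approximation algorithms for geometric median problems. *Information Processing Letters*, 44(5):245–249.

[Makarychev et al., 2019] Makarychev, K., Makarychev, Y., and Razenshteyn, I. (2019). Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. In *Proceedings of STOC 2019*, pages 1027–1038.

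[Marstrand, 1954] Marstrand, J. M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. *Proceedings of the London Mathematical Society (3)*, 4:257–302.

[Narayanan et al., 2021] Narayanan, S., Silwal, S., Indyk, P., and Zamir, O. (2021). Randomized dimensionality reduction for facility location and single-linkage clustering. In *Proceedings of ICML 2021*.

[Stein and Weiss, 1969] Stein, E. M. and Weiss, N. J. (1969). On the convergence of Poisson integrals. *Transactions of the American Mathematical Society*, 140:35–54.
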